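\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}[2]{r_{#1}^{\Delta_{#2}}}
\newcommand{\rb}[2]{r_{#1}^{\overline{\Delta}_{#2}}}

\begin{document}
\title{\bf $Z$-eigenvalue localization sets for tensors that are exact outside a disc, and their applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Nested $Z$-eigenvalue localization sets $\Theta_1\supseteq\Theta_2\supseteq\cdots$ are constructed for real tensors of order $m\ge3$. The first is contained in the set of Zhao (arXiv:1704.03707), after a necessary correction of that set. The set $\Theta_k$ treats at most $2k$ coordinates of an eigenvector as parameters and only bounds the others. Nevertheless, it coincides with the $Z$-spectrum outside the disc of radius $(m-1)(R+C)(k+1)^{-\gamma}$, in every dimension. Here $R$ and $C$ are the largest row and column sums of a matrix formed from the moduli of the coefficients, $\gamma=1/2$ for $m=3$, and $\gamma=1$ for $m\ge4$. For these sets the radius is optimal up to a factor depending only on $m$. A closed-form set inside the corrected set is also given. As an application, we obtain upper bounds for the $Z$-spectral radius $\varrho$ of weakly symmetric tensors which equal $\varrho$ once $k$ passes a threshold depending only on $m$ and $R/\varrho$.

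\section{Introduction}
Throughout, $m\ge3$, $n\ge2$, $N=\{1,\dots,n\}$, and $\Sph$ is the Euclidean unit sphere of $\R^n$. We write $\R^{[m,n]}$ for the real tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. Each of them defines a map $F(x)=\A x^{m-1}$ by
\[
F_i(x)=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
A real number $\lambda$ is a $Z$-eigenvalue, with $Z$-eigenvector $x\in\Sph$, if $F(x)=\lambda x$ \cite{qi,lim}. These numbers form the $Z$-spectrum $\sigma(\A)$. When it is nonempty, its largest modulus is the $Z$-spectral radius $\varrho(\A)$. The tensor is weakly symmetric \cite{cpz} if the form $\A x^m=x^TF(x)$ has gradient $mF(x)$, as happens for symmetric tensors. In that case Lagrange multipliers give $\varrho(\A)=\max_{\Sph}|\A x^m|$.

The basic Ger\v{s}gorin-type result is due to Wang, Zhou and Caccetta.

\begin{thm}\emph{\cite[Theorem 3.1]{wzc}}
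Let $\A\in\R^{[m,n]}$ and $R_i=\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|$. Then $\sigma(\A)\subseteq\bigcup_{i\in N}\mathcal K_i$, where $\mathcal K_i=\{z\in\mathbb C:|z|\le R_i\}$.
\end{thm}

Brauer-type sets, which use two rows at a time, were given in \cite{wzc,zhao1}. To tighten them, Zhao \cite{zhao} used the quantities
\[
\rd ij=\sum_{j\in\{i_2,\dots,i_m\}}|a_{ii_2\cdots i_m}|,\qquad \rb ij=R_i-\rd ij,
\]
and the sets
\begin{align*}
\hat\Omega_{i,j}&=\{z\in\mathbb C:|z|<\rb ij,\ |z|<\rd jj\},\\
\tilde\Omega_{i,j}&=\{z\in\mathbb C:(|z|-\rb ij)(|z|-\rd jj)\le\rd ij\rb jj\}.
\end{align*}
Theorem 4 of \cite{zhao} asserts that $\sigma(\A)$ lies in
\[
\Omega(\A)=\Big(\bigcup_i\bigcap_{j\ne i}\hat\Omega_{i,j}\Big)\cup\Big(\bigcup_i\bigcap_{j\ne i}(\tilde\Omega_{i,j}\cap\mathcal K_i)\Big).
\]
This assertion needs a correction, because the alternative that holds can depend on $j$.

\begin{example}
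Let $n=3$, let $a_{11\cdots1}=a_{22\cdots2}=a_{31\cdots1}=1$, and let the other entries vanish. The sets $\hat\Omega_{1,3},\hat\Omega_{2,3},\hat\Omega_{3,1}$ are empty, and $\tilde\Omega_{1,2},\tilde\Omega_{2,1},\tilde\Omega_{3,2}$ all equal the unit circle. So $\Omega(\A)$ lies in that circle. However, $2^{-(m-2)/2}$ is a $Z$-eigenvalue, with eigenvector $(1,0,1)^T/\sqrt2$.
\end{example}

What the argument of \cite{zhao} establishes is the following. It also follows from Theorems \ref{main} and \ref{comp} below.

\begin{thm}\emph{(\cite[Theorem 4]{zhao}, corrected)}
Let $\A\in\R^{[m,n]}$. Then
\[
\sigma(\A)\subseteq\Omega^*(\A)=\bigcup_i\bigcap_{j\ne i}\Omega^*_{i,j},\qquad \Omega^*_{i,j}=\hat\Omega_{i,j}\cup(\tilde\Omega_{i,j}\cap\mathcal K_i).
\]
\end{thm}

Let $\bar\Omega_{i,j}$ be the larger root of $(r-\rb ij)(r-\rd jj)=\rd ij\rb jj$. Both $\rb ij$ and $\rd jj$ lie between the two roots. Hence $\Omega^*(\A)$ is the closed disc about the origin of radius
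\[
\Omega_{max}(\A)=\max_i\min_{j\ne i}\min\{R_i,\bar\Omega_{i,j}\},
\]
and the spectral radius bound of \cite[Theorem 6]{zhao} is unaffected by the correction.

Later sets use other splittings of the rows \cite{zhao2,sang}, shifts by a $Z$-identity tensor for even $m$ \cite{lll,sc}, and sharper estimates of monomials on $\Sph$ \cite{zhao3}. Bounds through associated matrices appear in \cite{llv,ys}. These results are inexpensive, but have no general guarantee that their points are eigenvalues. At the other extreme, semidefinite and homotopy methods \cite{cdn,nz,chz} compute the $Z$-eigenvalues themselves, working with all $n$ unknowns.

Our aim is to show that a number of unknowns independent of $n$ suffices to determine the outer part of the $Z$-spectrum exactly. We keep the pattern of \cite{zhao}: a union over the position of the largest coordinates, followed by an intersection over auxiliary rows. We use $k$ indices of each kind and repeat the row estimates. Repeated narrowing of enclosures is standard in interval analysis \cite{ale,mkc}, and control of a contracting tail by a few coordinates is the idea behind determining modes and self-consistent bounds \cite{fp,zm}. The contribution here is an explicit radius, of optimal order, outside which this procedure is exact for every real tensor of order at least three.

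\section{Main results}
In this section we define the sets, prove their exactness, and compare them with $\Omega^*(\A)$. We then discuss sharpness and computation, and give a closed-form set.

Collect like terms to write $F_i(x)=\sum_\alpha c_{i\alpha}x^\alpha$, where $\alpha$ runs over the multi-indices of degree $m-1$. Put
\[
b_{ij}=\frac1{m-1}\sum_\alpha\alpha_j|c_{i\alpha}|,\qquad R=\max_i\sum_jb_{ij},\qquad C=\max_j\sum_ib_{ij}.
\]
Note that $\sum_jb_{ij}=\sum_\alpha|c_{i\alpha}|\le R_i$. We assume $R>0$, since otherwise $\sigma(\A)=\{0\}$. Define
\[
\eps_k=\frac{(m-1)(R+C)}{(k+1)^\gamma},\qquad
\gamma=\begin{cases}1/2,&m=3,\\ 1,&m\ge4.\end{cases}
\]

For a nonempty compact set $Y\subset\R^n$, estimating row $i$ term by term gives the interval
\[
E_i(Y)=\sum_\alpha c_{i\alpha}\Big[\min_{x\in Y}x^\alpha,\ \max_{x\in Y}x^\alpha\Big],
\]
where the sum is a Minkowski sum. For $z\in\R$ let
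\[
T_z(Y)=\{x\in Y: zx_i\in E_i(Y)\text{ for all }i\in N\},\qquad T_z(\emptyset)=\emptyset,
\]
and let $T_z^s$ be the $s$th iterate. Thus $T_z$ intersects $Y$ with a closed box. Directly from the definitions,
\begin{equation}\label{basic}
F_i(x)\in E_i(Y)\ \text{ for }x\in Y,\qquad T_z(Y)\subseteq T_z(Y')\ \text{ for }Y\subseteq Y'.
\end{equation}
For disjoint $I,J\subseteq N$ with $I\neq\emptyset$, and for $h\in\R^I$, $g\in\R^J$, set
\[
Y_{h,g}=\Big\{x\in\Sph: x_I=h,\ x_J=g,\ |x_l|\le\min_{i\in I}|h_i|\text{ for all }l\notin I\Big\}.
\]

\begin{thm}\label{main}
Let $\A\in\R^{[m,n]}$, $m\ge3$ and $1\le k<n$. Then
\[
\sigma(\A)\subseteq\Theta_k(\A)\subseteq\sigma(\A)\cup[-\eps_k,\eps_k],
\]
where $\Theta_k(\A)=\bigcap_{s\ge1}\Theta_k^s(\A)$ and
\[
\Theta_k^s(\A)=\bigcup_{\substack{I\subset N,\ |I|=k\\ h\in\R^I,\ \|h\|_2\le1}}\ \bigcap_{\substack{J\subseteq N\setminus I\\ |J|\le k}}
\big\{z\in\R: T_z^s(Y_{h,g})\ne\emptyset\text{ for some }g\in\R^J\big\}.
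\]
Moreover, for each $z\in\Theta_k^s(\A)$ with $|z|>\eps_k$ there is $x\in\Sph$ such that
\begin{equation}\label{res}
\|\A x^{m-1}-zx\|_\infty\le\frac{2(m-1)R}{\sqrt{k+1}}\Big(\frac{\eps_k}{|z|}\Big)^{s-1}.
\end{equation}
\end{thm}

The proof depends on a good choice of $J$. Let $|I|=k$, $h\in\R^I$, $\|h\|_2\le1$ and $\delta=(k+1)^{-1/2}$. Put
\[
Q_h=\{x\in\R^n:x_I=h,\ |x_l|\le\delta\text{ for }l\notin I\},\qquad \ell_i=\sum_{j\in I}b_{ij}|h_j|^{m-2}.
\]
Let $J_h$ consist of the $\min\{k,n-k\}$ indices $i\notin I$ with the largest $\ell_i$, ties being broken by index. We write $d(Y)$ for the diameter of $Y$ in the maximum norm and $|E|$ for the length of an interval $E$.

\begin{lem}\label{key}
Let $Y\subseteq[-1,1]^n$ be nonempty and compact. Then $|E_i(Y)|\le(m-1)R\,d(Y)$ for all $i$. If $Y\subseteq Q_h$, then
\[
|E_i(Y)|\le\eps_k\,d(Y)\qquad\text{for all }i\notin I\cup J_h.
\]
\end{lem}
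\begin{proof}
Suppose that $|x_j|\le w_j$ on $Y$ for each $j$. Take $x,y\in Y$ and write $x^\alpha=x_{j_1}\cdots x_{j_{m-1}}$. Change one factor at a time, and apply the arithmetic-geometric mean inequality to each product of $m-2$ factors. This gives
\[
|x^\alpha-y^\alpha|\le d(Y)\sum_{p=1}^{m-1}\prod_{q\ne p}w_{j_q}
\le d(Y)\sum_{p=1}^{m-1}\sum_{q\ne p}\frac{w_{j_q}^{m-2}}{m-2}
=d(Y)\sum_j\alpha_jw_j^{m-2}.
\]
Therefore
\begin{equation}\label{width}
|E_i(Y)|\le(m-1)\,d(Y)\sum_jb_{ij}w_j^{m-2}.
\end{equation}
The choice $w_j=1$ proves the first claim.

If $Y\subseteq Q_h$, take $w_j=|h_j|$ on $I$ and $w_j=\delta$ elsewhere. Since $\delta^{m-2}\le(k+1)^{-\gamma}$, the sum in \eqref{width} is at most $\ell_i+R(k+1)^{-\gamma}$. Also
$\sum_{j\in I}|h_j|^{m-2}\le k^{1-\gamma}$. This follows from the Cauchy--Schwarz inequality if $m=3$, and from $|h_j|^{m-2}\le h_j^2$ if $m\ge4$. If $i\notin I\cup J_h$, then $|J_h|=k$ and $\ell_l\ge\ell_i$ for all $l\in J_h$. Hence
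\[
(k+1)\ell_i\le\sum_{l\in N}\ell_l\le C\sum_{j\in I}|h_j|^{m-2}\le C(k+1)^{1-\gamma}.
\]
So $\ell_i\le C(k+1)^{-\gamma}$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $F(x)=\lambda x$ with $x\in\Sph$. Let $I$ index $k$ coordinates of largest modulus, and put $h=x_I$. For any $J$, the choice $g=x_J$ gives $x\in Y_{h,g}$. By \eqref{basic} and induction, $x\in T_\lambda^s(Y_{h,g})$ for all $s$. Hence $\lambda\in\Theta_k(\A)$.

Now let $z\in\Theta_k^s(\A)$ with $|z|>\eps_k$, and let $(I,h)$ be a pair witnessing this. For $J=J_h$ there is $g$ such that the sets $Y_r=T_z^r(Y_{h,g})$, $0\le r\le s$, are nonempty. If $x\in Y_0$ and $l\notin I$, then $(k+1)x_l^2\le\|h\|_2^2+x_l^2\le1$. Thus $Y_0\subseteq Q_h$ and $d(Y_0)\le2\delta$.

Let $r<s$ and $x,y\in Y_{r+1}$. These vectors agree on $I\cup J_h$. For any other index $i$, both $zx_i$ and $zy_i$ lie in $E_i(Y_r)$, so Lemma \ref{key} gives $|z||x_i-y_i|\le\eps_kd(Y_r)$. By induction,
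\[
d(Y_r)\le2\delta(\eps_k/|z|)^r\qquad(0\le r\le s).
\]
Take any $x\in Y_s$. For every $i\in N$, both $zx_i$ and $F_i(x)$ lie in $E_i(Y_{s-1})$, whose length is at most $(m-1)R\,d(Y_{s-1})$. This proves \eqref{res}.

Finally, if $z\in\Theta_k(\A)$ and $|z|>\eps_k$, then \eqref{res} applies for every $s$. So the continuous function $\|F(x)-zx\|_\infty$ has infimum zero on the compact set $\Sph$, and $z\in\sigma(\A)$.
\end{proof}

To compare the new sets with $\Omega^*(\A)$, we isolate the final step of the argument in \cite{zhao}.

\begin{lem}\label{two}
Let $i\ne j$ and $0\le u\le1$. If $|z|-\rb ij\le\rd iju$ and $(|z|-\rd jj)u\le\rb jj$, then $z\in\Omega^*_{i,j}$.
\end{lem}
\begin{proof}
The first inequality gives $z\in\mathcal K_i$. Put $a=|z|-\rb ij$ and $b=|z|-\rd jj$. If $a,b<0$, then $z\in\hat\Omega_{i,j}$. If $ab\le0$, then $z\in\tilde\Omega_{i,j}$. If $a,b>0$, then $ab\le\rd ijub\le\rd ij\rb jj$, and again $z\in\tilde\Omega_{i,j}$.
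\end{proof}

\begin{thm}\label{comp}
Let $\A\in\R^{[m,n]}$. The sets $\Theta_k^s(\A)$ decrease as $k$ or $s$ increases, and
\[
\Theta_k(\A)\subseteq\Theta_k^s(\A)\subseteq\Theta_1^1(\A)\subseteq\Omega^*(\A).
\]
\end{thm}
\begin{proof}
Monotonicity in $s$ follows from $T_z(Y)\subseteq Y$. Next let $(I,h)$ witness $z\in\Theta_{k+1}^s(\A)$. Delete an index $l\in I$ with least $|h_l|$ to obtain $(I',h')$. Given $J'\subseteq N\setminus I'$ with $|J'|\le k$, put $J=J'\setminus\{l\}$ and choose $g\in\R^J$ with $T_z^s(Y_{h,g})\ne\emptyset$. Let $g'=g$, extended by $g'_l=h_l$ if $l\in J'$. Then $Y_{h,g}\subseteq Y_{h',g'}$, so \eqref{basic} shows that $(I',h')$ witnesses $z\in\Theta_k^s(\A)$.

Now let $(\{t\},h)$ witness $z\in\Theta_1^1(\A)$, and fix $j\ne t$. For $J=\{j\}$ there is $g$ with $T_z(Y_{h,g})\ne\emptyset$. In particular $h\ne0$ and $|g|\le|h|$. On $Y_{h,g}$ we have $|x^\alpha|\le|h|$ for every $\alpha$, and $|x^\alpha|\le|g|$ if $\alpha_j>0$. Rows $t$ and $j$ therefore give
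\begin{equation}\label{rows}
|z||h|\le\rd tj|g|+\rb tj|h|,\qquad |z||g|\le\rd jj|g|+\rb jj|h|.
\end{equation}
Lemma \ref{two} with $u=|g|/|h|$ yields $z\in\Omega^*_{t,j}$. This holds for all $j\ne t$, so $z\in\Omega^*(\A)$.
\end{proof}

\begin{remark}
In the region $|z|>\eps_k$, the set $\Theta_k(\A)$ is contained in every valid localization set, including those of \cite{zhao2,sang,lll,sc,zhao3}. In particular it detects all gaps between eigenvalues there. For instance, take a symmetric nonnegative tensor of order four with all $R_i=1$. Then $R=C=1$ and $\Omega^*(\A)$ is the unit disc, whereas every point of $\Theta_k(\A)$ with $|z|>6/(k+1)$ is a $Z$-eigenvalue, however large $n$ is.
\end{remark}

\begin{remark}
Monomial estimates such as those in \cite{zhao3} are built into $E_i(Y)$, which uses the exact extrema of each monomial. Shifts as in \cite{lll,sc} can be included too. Let $m$ be even and let $\mathcal E x^{m-1}=x$ on $\Sph$. For $Y\subseteq\Sph$, replace $E_i(Y)$ by
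\[
\bigcap_{\mu\in\R}\Big(\mu\big[\min_Yx_i,\max_Yx_i\big]+E_i^{\mu}(Y)\Big),
\]
where $E_i^\mu$ is formed from $\A-\mu\mathcal E$. This closed interval lies in $E_i(Y)$ and preserves \eqref{basic}, so Theorems \ref{main} and \ref{comp} remain true. For $k=s=1$, row $t$ then also gives $|z-\mu|\le R_t(\A-\mu\mathcal E)$ for all $\mu$ at once.
\end{remark}

The next theorem shows that the radius in Theorem \ref{main} can be reduced by at most a factor depending on $m$.

\begin{thm}\label{sharp}
For all $m\ge3$ and $k\ge1$ there are a symmetric nonnegative tensor $\A$ of order $m$ and a point $z\in\Theta_k(\A)$ such that
\[
z\ge\tfrac43\varrho(\A)\qquad\text{and}\qquad\varrho(\A)\ge\frac{\eps_k}{11m^2}.
\]
\end{thm}
\begin{proof}
By \eqref{basic}, to show $z\in\Theta_k(\A)$ it suffices to fix $(I,h)$ and to find, for every admissible $J$, a nonempty finite set $Y\subseteq Y_{h,0}$ with $T_z(Y)=Y$. Call the indices outside $I\cup J$ free, and let $p$ be their number.

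Case I: $m=3$. Let $n=12k$ and let all entries equal $1$. Then $R=C=n^2$ and $\varrho(\A)=n^{3/2}\ge\eps_k/14$. Put $\xi=(k+2)^{-1/2}$, take any $I$ of size $k$, and let $h=(\xi,\dots,\xi)$. Let $Y$ consist of the vectors in $Y_{h,0}$ with two free coordinates in $\{\xi,-\xi\}$ and the other free coordinates zero. Since $p\ge10k$,
\[
E_i(Y)=\xi^2\big[k^2-2kp-p(p-1),\ (k+p)^2\big]\supseteq\xi^2[-p^2,p^2].
\]
Hence $T_z(Y)=Y$ for $z=100k^2\xi$. Moreover $z\ge100k^{3/2}/\sqrt3>\frac43(12k)^{3/2}$.

Case II: $m\ge4$. Use the indices $0,\dots,4k$, and let $\A$ be the symmetric tensor with $\A x^m=x_0^{m-2}\sum_{j=1}^{4k}x_j^2$. Then $R=C\le4k$, so $\eps_k\le8m$, while
\[
\varrho(\A)=\frac2m\Big(\frac{m-2}m\Big)^{(m-2)/2}\ge\frac2{em}\ge\frac{\eps_k}{11m^2}.
\]
Put $a=(1-1/m)^{1/2}$, $\xi=(mk)^{-1/2}$ and $z=2a^{m-2}/m$. Let $I=\{0,\dots,k-1\}$ and $h=(a,\xi,\dots,\xi)$. Let $Y$ consist of the vectors in $Y_{h,0}$ with one free coordinate equal to $\xi$ and the other free coordinates zero. For $j\ge1$ we have $F_j(x)=zx_j$ on $Y$. With $\beta=\frac{m-2}ma^{m-3}\xi^2$,
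\[
E_0(Y)=\beta[k-1,k-1+p],\qquad za=\beta\,\frac{2(m-1)k}{m-2}\in\beta[2k,3k].
\]
Since $p\ge2k+1$, it follows that $T_z(Y)=Y$. Finally, $z/\varrho(\A)=(1+\frac1{m-2})^{(m-2)/2}\ge\frac32$.
\end{proof}

\begin{remark}
For nonsymmetric tensors the dependence on $C$ cannot be dropped. Let
\[
F_0=x_0^{m-1},\qquad F_j=\frac{x_0^{m-2}}{3k}\sum_{l=1}^{6k}(-1)^lx_l\quad(1\le j\le6k),
\]
so that $R=2$. A nonzero eigenvalue forces $x_1=\dots=x_{6k}$, and then these coordinates vanish. Thus $\sigma(\A)\subseteq\{0,\pm1\}$. Repeat the construction of Case II with any $a\in[2^{-1/2},1)$ and $\xi^2=(1-a^2)/k$, allowing both signs in the nonzero free coordinate. Since $p\ge4k+1$, we get $E_j(Y)\supseteq a^{m-2}[-\xi,\xi]$ for $j\ge1$. So $\Theta_k(\A)$ contains $[2^{-(m-2)/2},1)$, whatever the value of $k$.
\end{remark}

The definition of $\Theta_k(\A)$ involves real parameters and a limit. Lemma \ref{key} also gives a finite procedure, whose cost is polynomial for fixed $k$. Its accuracy is measured by the residual.

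\begin{thm}\label{alg}
Fix $m\ge3$. Given $\A\in\R^{[m,n]}$ with rational entries, $1\le k<n$ and a rational $\eta\in(0,1)$, one can compute, in time $(n/\eta)^{O(k)}$ times a polynomial in the input length, a finite set $Z$ with the following properties.

\emph{(a)} Every $\lambda\in\sigma(\A)$ with $|\lambda|\ge2\eps_k$ is within $\eta R$ of a point of $Z$.

\emph{(b)} For every $z\in Z$ there is $v\in\Sph$ with $\|\A v^{m-1}-zv\|_2\le\eta R$.
\end{thm}
\begin{proof}
Let $L=\lceil9mn^2/\eta\rceil$ and $\tau=1/L$. Let $\pi$ clip a number to $[-\delta,\delta]$ and then round it toward zero to a multiple of $\tau$. Enumerate all $I$ of size $k$, all $h\in(\tau\mathbb Z)^I$ with $\|h\|_2\le1$, all $g\in(\tau\mathbb Z\cap[-\delta,\delta])^{J_h}$, and all $z\in\tau R\mathbb Z$ with $0<|z|\le R$. For each choice, start with the vector $y$ that equals $h$ on $I$, $g$ on $J_h$, and zero elsewhere. Apply the simultaneous update
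\[
y_i\leftarrow\pi(F_i(y)/z)\qquad(i\notin I\cup J_h)
\]
$\lceil\log_2L\rceil$ times. Put $z$ in $Z$ if $y\ne0$ and $v=y/\|y\|_2$ satisfies the inequality in (b). This test involves one square root of a rational number and can be decided exactly in polynomial time. There are at most $n^k(2L+1)^{2k+1}$ choices, so only (a) remains to be proved.

Let $F(x)=\lambda x$ with $x\in\Sph$ and $|\lambda|\ge2\eps_k$. The row of a largest coordinate gives $|\lambda|\le R$. Let $I$ index $k$ coordinates of largest modulus. Obtain $h$ from $x_I$, and then $g$ from $x_{J_h}$, by rounding toward zero. Obtain $z$ from $\lambda$ by rounding away from zero. This choice is enumerated, and $|z|\ge2\eps_k\ge mR/n$.

Let $\tilde x\in Q_h$ be $x$ with its coordinates in $I\cup J_h$ so rounded. Applied to two-point sets, Lemma \ref{key} gives Lipschitz bounds for the $F_i$. In particular $|F_i(\tilde x)-zx_i|\le(m-1)R\tau+R\tau=mR\tau$. All iterates lie in $Q_h$, so the error $e_s=\|y-\tilde x\|_\infty$ after $s$ updates satisfies $e_0\le1$ and
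\[
e_{s+1}\le\tau+\frac{\eps_ke_s+mR\tau}{|z|}\le\frac{e_s}2+(n+1)\tau.
\]
The final error is at most $(2n+3)\tau$, so $\|y-x\|_\infty\le4n\tau$ and $\|y-x\|_2\le4n^{3/2}\tau<1$. Hence $y\ne0$ and $\|v-x\|_2\le8n^{3/2}\tau$. Consequently
\[
\|F(v)-zv\|_2\le\sqrt n\,\big(mR\|v-x\|_\infty+R\tau\big)\le9mn^2R\tau\le\eta R.
\]
Thus $z\in Z$, and $|z-\lambda|\le\tau R\le\eta R$.
\end{proof}

This procedure is much more expensive than forming $\Omega^*(\A)$. We therefore also give a closed-form set. It combines the bounds from all auxiliary rows with the normalization of the eigenvector, and carries no exactness guarantee.

\begin{thm}\label{closed}
Let $\A\in\R^{[m,n]}$ and $m\ge3$. Then
\[
\sigma(\A)\subseteq\Upsilon(\A)=\bigcup_{i\in N}\{z\in\mathcal K_i:|z|\le\varphi_i(|z|)\}\subseteq\Omega^*(\A),
\]
where $u_j(r)=1$ for $r\le R_j$, $u_j(r)=\rb jj/(r-\rd jj)$ for $r>R_j$, and, for $0\le r\le R_i$,
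\[
b_{ij}(r)=\frac1{m-1}\sum_\alpha\alpha_j|c_{i\alpha}|u(r)^\alpha,\qquad
\varphi_i(r)=\max_{i\in S\subseteq N}\frac{\sum_{j\in S}b_{ij}(r)}{\big(\sum_{j\in S}u_j(r)^2\big)^\gamma}.
\]
The maximum is attained at $S=\{i\}\cup\{j:b_{ij}(r)>c\,u_j(r)^2\}$ for some $c$, so it is found by one sort.
\end{thm}
\begin{proof}
Let $F(x)=\lambda x$ with $x\in\Sph$ and $|x_t|=\|x\|_\infty$. Put $r=|\lambda|$ and $u=u(r)$. Then $r\le R_t$, so $u_t=1$. As in \eqref{rows}, row $j$ gives $|x_j|\le u_j|x_t|$. Hence $|x_j|=|x_t|u_j\sqrt{v_j}$ for some $v\in[0,1]^n$ with $v_t=1$. The arithmetic-geometric mean inequality gives
\[
v^{\alpha/2}\le\sum_j\frac{\alpha_j}{m-1}v_j^{(m-1)/2}\le\sum_j\frac{\alpha_j}{m-1}v_j,
\]
so row $t$ yields $r\le|x_t|^{m-2}\sum_jb_{tj}(r)v_j$. Since $|x_t|^{m-2}\le|x_t|^{2\gamma}=(\sum_ju_j^2v_j)^{-\gamma}$, we obtain
\[
\sum_jb_{tj}(r)v_j-r\Big(\sum_ju_j^2v_j\Big)^\gamma\ge0.
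\]
The left side is convex in $v$. It is therefore nonnegative at some vertex of $\{v\in[0,1]^n:v_t=1\}$, which means that $r\le\varphi_t(r)$.

Next suppose that $r=|z|\le\min\{R_i,\varphi_i(r)\}$, and again write $u=u(r)\in[0,1]^n$. The denominators in $\varphi_i(r)$ are at least $1$. So for all $j\ne i$,
\[
r\le\sum_\alpha|c_{i\alpha}|u^\alpha\le\rb ij+\rd iju_j.
\]
Also $(r-\rd jj)u_j\le\rb jj$ by the definition of $u_j$. Lemma \ref{two} gives $z\in\Omega^*(\A)$.

Finally, let $S_0$ attain $\varphi_i(r)$. In the expression $\sum_Sb_{ij}(r)-\varphi_i(r)(\sum_Su_j^2)^\gamma$, replace the concave power by its tangent at $\sum_{S_0}u_j^2$. The result is an affine minorant that vanishes at $S_0$. It is maximized at a set of the stated form, and that set is then optimal too.
\end{proof}

\section{Sharper upper bounds for the $Z$-spectral radius of weakly symmetric tensors}
We now apply the sets of Section 2 to $\varrho(\A)$. No sign condition on the entries is needed.

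\begin{thm}\label{radius}
Let $\A\in\R^{[m,n]}$ be weakly symmetric, with $m\ge3$ and $R>0$. For $1\le k<n$ put $\theta_k=\sup\{|z|:z\in\Theta_k(\A)\}$. Then
\[
\varrho(\A)\le\theta_{n-1}\le\dots\le\theta_1\le\Omega_{max}(\A),\qquad
\varrho(\A)\le\sup_{z\in\Upsilon(\A)}|z|\le\Omega_{max}(\A),
\]
and
\[
\theta_k=\varrho(\A)\qquad\text{whenever}\qquad k+1\ge\Big(\frac{2(m-1)R}{\varrho(\A)}\Big)^{1/\gamma}.
\]
\end{thm}
\begin{proof}
The inequalities follow from Theorems \ref{main}, \ref{comp} and \ref{closed}. Write $\A x^m=\sum_\beta f_\beta x^\beta$. By weak symmetry this form is not zero, so $\varrho(\A)>0$, and
\[
b_{ij}=\frac1{m(m-1)}\sum_\beta\beta_i\beta_j|f_\beta|=b_{ji}\qquad(i\ne j).
\]
Hence $C=R$. The condition on $k$ then says that $\eps_k\le\varrho(\A)$, and Theorem \ref{main} gives $\theta_k=\varrho(\A)$.
\end{proof}

By Theorem \ref{sharp}, this threshold has the right order for the sets $\Theta_k(\A)$. Under the exponential time hypothesis (ETH), no other method of comparable cost has a better exponent $\gamma$. We use two known facts about a graph $G$ with $p$ vertices and clique number $\omega$. First,
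\[
\max_{\|y\|_2=1}\sum_{ij\in E(G)}y_i^2y_j^2=\frac12\Big(1-\frac1\omega\Big)
\]
by \cite{ms}. Second, ETH implies that $\omega$ cannot be computed in time $2^{o(p)}$ \cite{ipz}. The construction below adapts Nesterov's cubic encoding \cite{nes} so as to control $R/\varrho(\A)$.

\begin{thm}\label{eth}
Assume ETH, and fix $m\ge3$, $K>0$ and $\gamma'>\gamma$. Then Theorem \ref{alg} becomes false if $2\eps_k$ is replaced by $KRk^{-\gamma'}$, even for symmetric nonnegative tensors.
\end{thm}
\begin{proof}
Given $G$, let $q=p$ if $m=3$ and $q=1$ otherwise. Let $\A$ be the symmetric tensor of the form
\[
f=x_0^{m-3}\Big((w_1+\dots+w_q)\sum_{i=1}^py_i^2+\frac1p\sum_{ij\in E(G)}v_{ij}y_iy_j\Big),
\]
where $x_0$ is omitted if $m=3$. Then $p<n=O(p^2)$. Evaluating $\nabla f/m$ at the all-ones vector gives $R\le2p$. The bracket is linear in $(w,v)$, and its coefficient vector has squared norm $q\|y\|_2^4+p^{-2}\sum_{ij\in E(G)}y_i^2y_j^2$. Therefore
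\[
\varrho(\A)=c_m\sqrt{q+\frac{1-1/\omega}{2p^2}},\qquad c_m=\max_{a^2+b^2+c^2=1}a^{m-3}bc^2>0.
\]
In particular $R/\varrho(\A)=O(p^\gamma)$. The values of $\varrho(\A)$ for different $\omega\in\{1,\dots,p\}$ are at least $c_mp^{-9/2}/6$ apart.

For large $p$ there is $k=O(p^{\gamma/\gamma'})$ with $k<n$ and $KRk^{-\gamma'}\le\varrho(\A)$. Run the supposed algorithm with this $k$ and $\eta=p^{-6}$. Property (a) gives $\max_{z\in Z}|z|\ge\varrho(\A)-\eta R$. Taking the inner product of the residual in (b) with its unit vector gives $|z|\le\varrho(\A)+\eta R$ for all $z\in Z$. As $\eta R\le2p^{-5}$, the output determines $\omega$ for large $p$. The running time is $p^{O(k)}=2^{o(p)}$, contrary to ETH.
\end{proof}

We close with two examples.

\begin{example}
Let $m\in\{3,4\}$ and let all entries of $\A$ equal $1$. Then $\Omega_{max}(\A)=n^{m-1}$. For $r\le n^{m-1}$ we have $u_j(r)=1$ and $b_{ij}(r)=n^{m-2}$, so $\varphi_i(r)=n^{m-1-\gamma}=n^{m/2}$. Thus Theorem \ref{closed} gives the true value $\varrho(\A)=n^{m/2}$, and its gain over $\Omega_{max}(\A)$ is unbounded in $n$.
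\end{example}

\begin{example}
The weakly symmetric nonnegative tensor of \cite[Example 2]{zhao} has
\begin{align*}
F_1&=3x_1^2+6x_1x_2+x_1x_3+2x_2^2+5x_2x_3,\\
F_2&=3x_1^2+4x_1x_2+5x_1x_3+6x_2x_3+x_3^2,\\
F_3&=\tfrac12x_1^2+5x_1x_2+3x_2^2+2x_2x_3,
\end{align*}
and $\Omega_{max}(\A)\approx14.9410$. For $10.83\le r\le15$ we have $r>R_3=10.5$ and $u(r)=(1,1,u)$, where $u=8.5/(r-2)<0.963$. The first two rows of $(b_{ij}(r))$ are
\[
(6+0.5u,\ 5+2.5u,\ 3u),\qquad(5+2.5u,\ 2+3u,\ 5.5u+u^2).
\]
All the ratios in $\varphi_1(r)$ and $\varphi_2(r)$ are below $10$, except possibly $(7+11u+u^2)/\sqrt{2+u^2}$. That ratio increases with $u$ and is below $10.825$ at $u=0.963$. Hence Theorem \ref{closed} gives
\[
\varrho(\A)<10.83.
\]
The bound $\theta_1$ is exact here. For $I=\{t\}$, choose $J=\{j\}$ so that the remaining index $l$ is $1$ or $3$. Then $Y_{h,g}$ has at most two points, which differ in the sign of $x_l$. The formulas for $F_1$ and $F_3$ give $|E_l(Y_{h,g})|\le2\sqrt{37}\,|x_l|$. So for $|z|>\sqrt{37}$, one application of $T_z$ leaves at most one point, and a second keeps it only if it is an eigenvector for $z$. The vector $(2,2,1)^T/3$ shows that $\varrho(\A)\ge28/3>\sqrt{37}$. Therefore $\theta_1=\varrho(\A)$.
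\end{example}

\section{Conclusion}
For real tensors of order $m\ge3$, we have corrected the localization set of \cite{zhao} and placed inside it a closed-form set $\Upsilon(\A)$ and a nested family $\Theta_k(\A)$. The set $\Theta_k(\A)$ equals the $Z$-spectrum outside a disc whose radius has order $(R+C)/\sqrt k$ for $m=3$ and $(R+C)/k$ for each $m\ge4$, independently of the dimension. These orders are sharp for the family. Under ETH, their exponents cannot be improved by any algorithm with the cost and guarantees of Theorem \ref{alg}. For weakly symmetric tensors, the resulting bounds never exceed $\Omega_{max}(\A)$, and $\theta_k$ equals the $Z$-spectral radius under the condition of Theorem \ref{radius}.

\end{document}
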